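# A SHORT PROOF OF NOLL'S CRITERION FOR DIRECTIONAL DIFFERENTIABILITY OF THE METRIC PROJECTION

Claude

*Autonomous unpublished manuscript*

Noll showed that the metric projection onto a closed convex set with nonempty interior in Hilbert space is directionally Gâteaux (Fréchet) differentiable at an exterior point exactly when the boundary is second order Mosco (Attouch-Wets) smooth at the nearest point. We prove both cases by one elementary, self-contained argument. Its main step is that the projection agrees, up to a quadratic error, with the proximal mapping of the function describing the boundary.

## 1. Introduction.

Every point $x$ of a real Hilbert space $H$ has a unique nearest point $Px$ in a given nonempty closed convex set $C$. The map $P$ is nonexpansive, but it may lack directional derivatives, even in the plane [13]. R.B. Holmes [10] and S. Fitzpatrick and R.R. Phelps [7] related its smoothness to that of the boundary of $C$, and J.B. Hiriart-Urruty [9] asked at which points it is differentiable.

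The main theorem of D. Noll's paper [12, Theorems 4.1 and 5.2] gives the answer. Let $x\notin C$, and represent the boundary near $Px$ as the graph of a continuous convex function. Then $P$ is directionally Gâteaux (Fréchet) differentiable at $x$ if and only if the second order difference quotients of this function converge in the sense of Mosco (Attouch-Wets). Noll's proof of the Gâteaux case passes through the polar set, the gauge and the parallel sets of $C$. It uses a construction from [7], degree theory, Borsuk's theorem, and H. Attouch's theorem [1] on Mosco convergence. For the Fréchet case he indicates a parallel argument.

C.N. Do [6] and J.M. Borwein and Noll [4] characterized directional Gâteaux differentiability of proximal mappings by second order Mosco derivatives. C. Christof and G. Wachsmuth [5] later gave an elementary proof, valid for much more general variational inequalities. Applied to $P$, these results give a condition on the indicator function of $C$, which still has to be converted into a condition on the boundary function. There is also a well-known exact formula for the projection onto an epigraph in terms of a proximal mapping, but its parameter is defined by a nonlinear equation; see [8].

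Our proof needs neither that conversion nor that equation. Let $g$ describe the boundary over the supporting hyperplane orthogonal to $x-Px$, let $J_g$ be its proximal mapping, and let $\pi$ be the orthogonal projection onto $(x-Px)^\perp$. By writing down one normal vector, we show in Lemma 4.2 that

$$P(x+h)=Px+J_g(\pi h)+O(\|h\|^2).$$

Up to an error $O(t)$, the difference quotients of $P$ are therefore the proximal mappings of the second order difference quotients of $g$. It remains to see that convex functions with minimum $0$ at the origin converge precisely when their proximal mappings do. This is Proposition 3.1. It is a case of Attouch's theorem [1] and of its Attouch-Wets counterpart (see [2], [3]), and the ideas in its proof are classical. We prove it in full, treating both convergences together.

The criterion is proved in Sections 2 to 4. Sections 5 and 6 derive Noll's reformulations by parallel sets, support functions and distance functions. Section 7 shows that one implication in [12, Theorem 3.3] needs an additional hypothesis. This does not affect the criterion.

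## 2. Proximal Mappings.

A map $F$ is *directionally Gâteaux differentiable* at $x$ if $t^{-1}(F(x+th)-F(x))$ has a norm limit $d_+F(x)h$ as $t\to0^+$ for every $h$. It is *directionally Fréchet differentiable* at $x$ if the convergence is uniform for bounded $h$. The derivative need not be linear.

We recall some elementary facts due to Moreau [11]. For a proper lower semicontinuous convex function $g$, the function $g+\frac12\|\cdot-h\|^2$ attains its minimum $M_g(h)$ at a unique point $u=J_gh$. This point is characterized by $h-u\in\partial g(u)$, that is,

$$g(w)\ge g(u)+\langle h-u,w-u\rangle\qquad(w\in H).\tag{2.1}$$

Adding two such inequalities shows that $J_g$ is nonexpansive. Completing the square in (2.1) gives

$$g(w)+\tfrac12\|w-h\|^2\ge M_g(h)+\tfrac12\|w-J_gh\|^2.\tag{2.2}$$

Using $J_gh$ as a competitor for $M_g(k)$, we get $M_g(k)-M_g(h)\le\langle h-J_gh,k-h\rangle+\frac12\|k-h\|^2$. Together with the same inequality for $h$ and $k$ interchanged, this gives $\nabla M_g=I-J_g$.

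Let $\Gamma(H)$ be the class of lower semicontinuous convex functions $g:H\to[0,\infty]$ with $g(0)=0$. For such $g$, taking $w=0$ in (2.2) yields

$$2g(J_gh)+\|J_gh\|^2+\|h-J_gh\|^2\le\|h\|^2,\tag{2.3}$$

and integrating $\nabla M_g$ from $0$ to $h$ yields

$$g(J_gh)=\int_0^1\langle sh-J_g(sh),h\rangle\,ds-\tfrac12\|h-J_gh\|^2.\tag{2.4}$$

**Lemma 2.1.** *Let $g\in\Gamma(H)$, let $a\in\operatorname{epi}g$ with $\|a\|\le\rho$, and let $\delta>0$. There is $h$ with $\|h\|\le\rho+\rho/\delta$ such that, for every $\tilde g\in\Gamma(H)$,*

$$\operatorname{dist}(a,\operatorname{epi}\tilde g)\le\sqrt{2\delta\rho}+\|J_{\tilde g}h-J_gh\|+|\tilde g(J_{\tilde g}h)-g(J_gh)|.$$

*Proof.* Write $a=(w,r)$, and put $u=J_{\delta g}w$ and $h=u+(w-u)/\delta$. Then $h-u\in\partial g(u)$, so $u=J_gh$. The bound on $h$ follows from (2.3) for $\delta g$. By minimality, $\delta g(u)+\frac12\|u-w\|^2\le\delta r$, so $g(u)\le r$ and $\|u-w\|\le\sqrt{2\delta\rho}$. Now compare $a$ with the point $(J_{\tilde g}h,\ r+|\tilde g(J_{\tilde g}h)-g(u)|)$ of $\operatorname{epi}\tilde g$. □

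## 3. Variational Convergence.

A sequence $(g_n)$ in $\Gamma(H)$ *Mosco converges* to $g$ if

(α) every $w$ is the norm limit of a sequence $(w_n)$ with $g_n(w_n)\to g(w)$, and

(β) $\liminf_k g_{n_k}(w_k)\ge g(w)$ whenever $n_k\uparrow\infty$ and $w_k\rightharpoonup w$ weakly.

It *Attouch-Wets converges* to a lower semicontinuous $g$ if, for every ball $B\subset H\times\mathbb R$ centred at $0$,

$$\sup_{a\in B\cap\operatorname{epi}g}\operatorname{dist}(a,\operatorname{epi}g_n)\to0\quad\text{and}\quad\sup_{a\in B\cap\operatorname{epi}g_n}\operatorname{dist}(a,\operatorname{epi}g)\to0.$$

In both cases $\operatorname{epi}g=\{a:\operatorname{dist}(a,\operatorname{epi}g_n)\to0\}$, so $g\in\Gamma(H)$. Both notions are unchanged if the functions are multiplied by a positive constant or composed with a fixed linear isomorphism. Convergence as $t\to0^+$ means convergence to one limit along all sequences $t_n\to0^+$.

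**Proposition 3.1.** *A sequence $(g_n)$ in $\Gamma(H)$ is Mosco (Attouch-Wets) convergent if and only if the maps $J_n=J_{g_n}$ converge in norm pointwise (uniformly on bounded sets). The limit $g$ of the functions and the limit $J$ of the maps determine each other, and $J=J_g$.*

*Proof.* a) Suppose that $g_n\to g$ in one of the two senses, and write $J=J_g$. We claim that for each $h$ there are $w_n$ with

$$\|w_n-Jh\|=o(1),\qquad g_n(w_n)\le g(Jh)+o(1),\qquad M_{g_n}(h)\ge M_g(h)-o(1),\tag{3.1}$$

and that in the Attouch-Wets case this holds uniformly for bounded $h$.

In the Mosco case, (α) provides $w_n$. By (2.3), there is a subsequence along which $M_{g_n}(h)$ tends to its lower limit and $J_nh$ tends weakly to some $w$. By (β), that lower limit is at least $g(w)+\frac12\|w-h\|^2\ge M_g(h)$.

In the Attouch-Wets case, (2.3) keeps the points $(Jh,g(Jh))$ and $(J_nh,g_n(J_nh))$ in a fixed ball for bounded $h$. The first is therefore within $o(1)$ of a point of $\operatorname{epi}g_n$, which provides $w_n$. The second is within $o(1)$ of a point $(w_n',r_n')$ of $\operatorname{epi}g$, so $M_g(h)\le r_n'+\frac12\|w_n'-h\|^2=M_{g_n}(h)+o(1)$.

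This proves the claim. Now (2.2) and (3.1) give

$$\tfrac12\|w_n-J_nh\|^2\le g_n(w_n)+\tfrac12\|w_n-h\|^2-M_{g_n}(h)\le o(1).$$

Hence $J_nh\to Jh$, with the required uniformity.

b) Suppose that $J_n\to J$ pointwise. By (2.3), (2.4) and dominated convergence, $g_n(J_nh)$ tends to a limit $\gamma(h)$ determined by $J$. This convergence is uniform on bounded sets if that of $J_n$ is. Define

$$g(w)=\sup_{h\in H}\big\{\gamma(h)+\langle h-Jh,w-Jh\rangle\big\}.\tag{3.2}$$

This function is convex and lower semicontinuous, and the term $h=0$ shows that $g\ge0$. Passing to the limit in (2.1) for $g_{n_k}$, with $w=w_k$, gives (β). Applied to the sequences $0$ and $J_nh$, condition (β) gives $g(0)=0$ and $g(Jh)\le\gamma(h)$. By (3.2), it follows that $g(Jh)=\gamma(h)$ and that (2.1) holds with $u=Jh$. Thus $g\in\Gamma(H)$ and $J=J_g$.

Apply Lemma 2.1 with $\tilde g=g_n$, and let first $n\to\infty$ and then $\delta\to0$. We obtain $\operatorname{dist}(a,\operatorname{epi}g_n)\to0$ for every $a\in\operatorname{epi}g$. Together with (β), this proves (α) when $g(w)<\infty$. When $g(w)=\infty$, take $w_n=w$.

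If $J_n\to J$ uniformly on bounded sets, the same estimate is uniform for $\|a\|\le\rho$, because the bound on $h$ depends only on $\rho$ and $\delta$. For the same reason it applies with $g$ and $g_n$ interchanged. This is Attouch-Wets convergence. □

**Definition 3.1.** Let $f$ be proper, lower semicontinuous and convex, and let $v\in\partial f(y)$. The second order difference quotients

$$\Delta_{f,y,v,t}(w)=\frac{f(y+tw)-f(y)-t\langle v,w\rangle}{t^2}\qquad(t>0)$$

belong to $\Gamma(H)$. We call $f$ *twice Mosco (Attouch-Wets) differentiable* at $y$ with respect to $v$ if they converge in the corresponding sense as $t\to0^+$. If they converge to a finite function pointwise (uniformly on bounded sets), we call $f$ *twice differentiable (strongly twice differentiable)* at $y$.

## 4. The Boundary Function.

Fix $x\notin C$. Put $p=Px$, $\nu=x-p$ and $T=\nu^\perp$, and let $\pi$ be the orthogonal projection onto $T$. Choose any vector $e$ with $\langle\nu,e\rangle=-1$. The *boundary function* of $C$ in the direction $e$ is

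$$g(u)=\inf\{r\in\mathbb R:p+u+re\in C\}\qquad(u\in T),$$

where $\inf\emptyset=\infty$. If $p+u+re\in C$, then $r=-\langle\nu,u+re\rangle\ge0$. Since $C$ is closed and convex, it follows that $g\in\Gamma(T)$ and that the infimum is attained when finite. We abbreviate $g_t(u)=\Delta_{g,0,0,t}(u)=t^{-2}g(tu)$.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex set, let $x\notin C$, and let $g$ be a boundary function as above. The following are equivalent:*

(1) *$P$ is directionally Gâteaux (Fréchet) differentiable at $x$;*

(2) *$g$ is twice Mosco (Attouch-Wets) differentiable at $0$ with respect to $0$.*

*In this case $d_+P(x)=J_q\circ\pi$, where $q$ is the limit of the $g_t$.*

The proof rests on the following estimate.

**Lemma 4.2.** *As $h\to0$, we have $P(x+h)=p+J_g(\pi h)+O(\|h\|^2)$.*

*Proof.* Write $h=u+\xi+c\nu$, where $u=J_g(\pi h)$ and $\xi=\pi h-u\in\partial g(u)$. By (2.3), $\|\xi\|\le\|h\|$ and $g(u)\le\frac12\|h\|^2$. Put

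$$b=p+u+g(u)e\in C,\qquad n=\xi+(1+\langle\xi,e\rangle)\nu.$$

Then $\langle n,e\rangle=-1$, and $\langle n,w\rangle=\langle\xi,w\rangle$ for $w\in T$. Every $a\in C$ has the form $p+w+re$ with $w\in T$ and $r\ge g(w)$, so

$$\langle n,a-b\rangle=\langle\xi,w-u\rangle-r+g(u)\le0.$$

Thus $n$ is an outer normal to $C$ at $b$, and $P(b+sn)=b$ for all $s\ge0$. For small $h$ we may take $s=(1+c)/(1+\langle\xi,e\rangle)=1+O(\|h\|)$. Then

$$b+sn=x+h+g(u)e+(s-1)\xi=x+h+O(\|h\|^2).$$

Since $P$ is nonexpansive, $P(x+h)=b+O(\|h\|^2)=p+u+O(\|h\|^2)$. □

*Proof of Theorem 4.1.* A change of variable gives $J_g(tk)=tJ_{g_t}k$. By Lemma 4.2, therefore,

$$\frac{P(x+th)-Px}{t}=J_{g_t}(\pi h)+O(t),\tag{4.1}$$

uniformly for bounded $h$. So (1) says that $J_{g_t}$ converges pointwise on $T$ (uniformly on bounded subsets of $T$). By Proposition 3.1 this is equivalent to (2), and the limit is $J_q$. □

**Remark.** Suppose that, near $p$, the set $C$ is the epigraph of a continuous convex function over $p+T$. Up to a positive factor, that function agrees locally with a boundary function $g$. Convergence of the $g_t$ depends only on the values of $g$ near $0$, so (2) is second order smoothness of the boundary as in [12, Definition 4.1]. Note also that $d_+P(x)$ is linear exactly when the graph $\{(J_qh,h-J_qh):h\in T\}$ of $\partial q$ is a linear subspace.

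Since $e$ need not be orthogonal to $T$, Noll's formulation is a special case.

**Theorem 4.3** ([12, Theorem 4.1 and Theorem 5.2, (1) ⇔ (2)]). *Let $f:H\to\mathbb R$ be continuous and convex, let $C=\operatorname{epi}f$, and let $x=(z,\alpha)\notin C$ have projection $p=(y,f(y))$. Then $\lambda=f(y)-\alpha$ is positive, $v=(z-y)/\lambda$ belongs to $\partial f(y)$, and the following are equivalent:*

(1) *$P$ is directionally Gâteaux (Fréchet) differentiable at $x$;*

(2) *$f$ is twice Mosco (Attouch-Wets) differentiable at $y$ with respect to $v$.*

*Proof.* The vector $\nu=(z-y,-\lambda)$ is normal to $C$ at $p$. That is, $\langle z-y,w-y\rangle\le\lambda(r-f(y))$ whenever $r\ge f(w)$. Hence $\lambda\ge0$. If $\lambda=0$, the choice $w=z$ would give $\nu=0$. So $\lambda>0$ and $v\in\partial f(y)$.

The map $Lw=(w,\langle v,w\rangle)$ is an isomorphism of $H$ onto $T$. For $e=(0,1/\lambda)$, the boundary function is given by

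$$g(Lw)=\lambda\big(f(y+w)-f(y)-\langle v,w\rangle\big).$$

Thus $g_t\circ L=\lambda\Delta_{f,y,v,t}$, and Theorem 4.1 applies. □

## 5. Parallel Sets.

In the Fréchet case, [12, Theorem 5.2] contains a third equivalent condition. To obtain it we use a standard observation.

**Lemma 5.1.** *Let $g_n\in\Gamma(H)$, and suppose that on each ball the $g_n$ are uniformly bounded for large $n$. Then Mosco convergence implies pointwise convergence, and Attouch-Wets convergence is equivalent to uniform convergence on bounded sets.*

*Proof.* A limit $g$ in any of these senses obeys the same bounds. A convex function with values in $[0,K]$ on the ball of radius $\rho+1$ is $K$-Lipschitz on the ball of radius $\rho$. So on each ball, $g$ and the $g_n$ with $n$ large have a common Lipschitz constant. Condition (α) therefore implies pointwise convergence.

Under Attouch-Wets convergence, $(w,g_n(w))$ is within $o(1)$ of $\operatorname{epi}g$, uniformly for bounded $w$. The Lipschitz bound then gives $g(w)\le g_n(w)+o(1)$, and symmetrically $g_n(w)\le g(w)+o(1)$. For the converse, move the points of either epigraph vertically. □

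In particular, the lemma applies to $\Delta_{f,y,v,t}$ if $f$ is majorized near $y$ by a $C^2$ function with value $f(y)$ and gradient $v$ at $y$.

Keep the notation of Theorem 4.3, and let $d_C$ be the distance function of $C$. For $\varepsilon>0$, the set $C_\varepsilon=\{d_C\le\varepsilon\}$ is closed, convex and stable under upward translation. It contains $C$ and lies above a hyperplane of slope $v$. It is therefore the epigraph of a continuous convex function $f_\varepsilon\le f$.

**Theorem 5.2** ([12, Theorem 5.2, (1) ⇔ (3)]). *In the situation of Theorem 4.3, fix any $\varepsilon$ with $0<\varepsilon<\|\nu\|$. Then $P$ is directionally Fréchet differentiable at $x$ if and only if $f_\varepsilon$ is strongly twice differentiable at $y_\varepsilon=y+\varepsilon(z-y)/\|\nu\|$.*

*Proof.* Let $P_\varepsilon$ be the projection onto $C_\varepsilon$. For $a\notin C_\varepsilon$, the triangle inequality shows that $P_\varepsilon a$ is the point of the segment $[Pa,a]$ at distance $\varepsilon$ from $Pa$. Thus

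$$P_\varepsilon a=Pa+\varepsilon\frac{a-Pa}{\|a-Pa\|},\qquad Pa=P_\varepsilon a-\varepsilon\frac{a-P_\varepsilon a}{\|a-P_\varepsilon a\|}.$$

By the chain rule, $P$ is directionally Fréchet differentiable at $x$ if and only if $P_\varepsilon$ is. By Theorem 4.3, this happens if and only if $\Delta_{f_\varepsilon,y_\varepsilon,v,t}$ is Attouch-Wets convergent.

The ball of radius $\varepsilon$ about $p$ lies in $C_\varepsilon$, so $f_\varepsilon(w)\le f(y)-\sqrt{\varepsilon^2-\|w-y\|^2}$ near $y_\varepsilon$. The right side has value $f_\varepsilon(y_\varepsilon)$ and gradient $v$ at $y_\varepsilon$. Lemma 5.1 completes the proof. □

## 6. Applications.

Proposition 3.1 also yields the characterizations in [12, Theorems 3.3 and 5.1] by the support function $\sigma_C$ and by $d_C$.

**Theorem 6.1.** *Let $C$ be a nonempty closed convex set, $x\notin C$, $p=Px$ and $\nu=x-p$. The following are equivalent:*

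(1) *$P$ is directionally Gâteaux (Fréchet) differentiable at $x$;*

(2) *$\sigma_C$ is twice Mosco (Attouch-Wets) differentiable at $\nu$ with respect to $p$;*

(3) *$d_C$ is twice Mosco (Attouch-Wets) differentiable at $x$.*

*In the Fréchet case they are also equivalent to $d_C$ being strongly twice differentiable at $x$. In the Gâteaux case they imply that $d_C$ is twice differentiable at $p+\lambda\nu$ for every $\lambda>0$.*

*Proof.* For $f,y,v$ as in Definition 3.1, a change of variable shows that the proximal mapping of $\Delta_{f,y,v,t}$ is

$$h\mapsto t^{-1}\big(J_f(y+v+th)-J_f(y+v)\big).\tag{6.1}$$

By Proposition 3.1, $f$ is thus twice Mosco (Attouch-Wets) differentiable at $y$ with respect to $v$ if and only if $J_f$ is directionally Gâteaux (Fréchet) differentiable at $y+v$. The Mosco case is Do's criterion [6].

Since $Pa\in\partial\sigma_C(a-Pa)$ for all $a$, we have $J_{\sigma_C}=I-P$. This proves (1) ⇔ (2). The identity $\Delta_{\sigma_C,\lambda\nu,p,t}=\lambda^{-1}\Delta_{\sigma_C,\nu,p,t/\lambda}$ now shows that (1) holds at every point of the ray $\{p+\lambda\nu:\lambda>0\}$ or at none.

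For the indicator function $i_C$, the formula for $\nabla M_g$ reads $\nabla\frac12d_C^2=I-P$. Outside $C$, therefore, $d_C$ has the Fréchet gradient $N=(I-P)/d_C$, which is constant on normal rays. Hence $J_{d_C}=I-N$ on $\{d_C>1\}$, while $P=I-d_CN$. So at the point $x+N(x)$ of the ray, $J_{d_C}$ is directionally differentiable in either sense exactly when $P$ is. This proves (1) ⇔ (3).

The last two assertions follow from Lemma 5.1, because $d_C\le\|\cdot-p\|$, with equal values and gradients along the ray. □

**Remark.** The final implication can be reversed if the second derivatives along the ray come from a single function, as they do in condition $(1''')$ in the proof of [12, Theorem 3.3]. Put $G_t=\Delta_{i_C,p,\nu,t}$. Then $M_{\lambda G_t}$ is the second order difference quotient of $\frac12d_C^2$ at $p+\lambda\nu$. Assume that $M_{\lambda G_t}\to M_{\lambda q}$ pointwise for $\lambda=1,2$, with the same $q\in\Gamma(H)$. Given $h$, put $u=J_qh$ and $k=2h-u$, so that $J_{2q}k=u$. Using $J_{G_t}h$ as a competitor for $M_{2G_t}(k)$ gives

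$$\tfrac12\|J_{G_t}h-u\|^2\le2M_{G_t}(h)-M_{2G_t}(k)+\|h-u\|^2\longrightarrow0.$$

By (6.1) with $f=i_C$, the map $P$ is directionally Gâteaux differentiable at $x$.

## 7. An Example.

Without such a hypothesis the converse fails. We construct a set for which $d_C$ is twice differentiable along a whole normal ray, while the difference quotients of $P$ there converge weakly but not always in norm. Thus [12, Proposition 2.3] and the implication (4) ⇒ (2) of [12, Theorem 3.3] do not hold as literally stated. The construction averages a self-similar oscillation of the kind underlying A. Shapiro's planar example [13].

For $\omega\in(0,1)$ and $\theta,r\in\mathbb R$, let

$$\varphi(\omega,\theta,r)=r^2(3+\sin\psi),\qquad\psi=\theta+\omega\log|r|,$$

with $\varphi=0$ at $r=0$. This function is $C^1$ and convex in $r$, since for $r\ne0$

$$\partial_r\varphi=r(6+2\sin\psi+\omega\cos\psi),\qquad\partial_r^2\varphi=6+(2-\omega^2)\sin\psi+3\omega\cos\psi\ge1.$$

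On $H=L^2(0,1)$ put $f(u)=\int_0^1\varphi(\omega,0,u(\omega))\,d\omega$. It is convex and satisfies $0\le f\le4\|\cdot\|^2$, so it is continuous.

Let $C=\operatorname{epi}f$ and $x=(0,-\lambda)$, where $\lambda>0$ is arbitrary. Then $Px=0$, and for $e=(0,1/\lambda)$ the boundary function on $T=H\times\{0\}\cong H$ is $g=\lambda f$. Pointwise minimization gives

$$(J_{g_t}h)(\omega)=j(\omega,\omega\log t,h(\omega)),$$

where $j(\omega,\theta,a)$ is the solution $r$ of $r+\lambda\partial_r\varphi(\omega,\theta,r)=a$. The function $j$ is continuous, is $2\pi$-periodic in $\theta$, and satisfies $|j|\le|a|$.

Let $F(\omega,\theta)$ be measurable in $\omega$, continuous and $2\pi$-periodic in $\theta$, and dominated by an integrable function of $\omega$. Writing $\overline F$ for its mean in $\theta$, we have

$$\int_0^1F(\omega,\omega\log t)\,d\omega\to\int_0^1\overline F(\omega)\,d\omega\qquad(t\to0^+).\tag{7.1}$$

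Indeed, for the Fejér means $F_m$ of $F$ in $\theta$ this is the Riemann-Lebesgue lemma, and $\int_0^1\sup_\theta|F-F_m|\,d\omega\to0$ by dominated convergence.

Taking $F=k(\omega)j(\omega,\theta,h(\omega))$ with $k\in H$ shows that $J_{g_t}h$ converges weakly to $\overline j(\cdot,h(\cdot))$. This limit is even linear in $h$, because $j(\omega,\theta,a)=a\,j(\omega,\theta+\omega\log|a|,1)$ for $a\ne0$. By (4.1), all difference quotients of $P$ at $x$ converge weakly. The second order difference quotient of $\frac12d_C^2$ at $x$ in a direction $\eta\in H\times\mathbb R$ equals

$$\int_0^1\big\langle s\eta-t^{-1}(P(x+ts\eta)-Px),\eta\big\rangle\,ds,$$

which converges by dominated convergence. Hence $d_C$ is twice differentiable at $x$.

If $J_{g_t}h$ converged in norm for $h\equiv1$, then (7.1) with $F=j(\omega,\theta,1)^2$ would give $\int\overline{j^2}\,d\omega=\int(\overline j)^2\,d\omega$. For almost every $\omega$, the number $r=j(\omega,\theta,1)$ would then be independent of $\theta$. This is impossible, since

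$$r+\lambda r(6+2\sin\psi+\omega\cos\psi)=1$$

cannot hold for all $\theta$ with $r$ fixed. So $P$ is directionally Gâteaux differentiable at no point of the ray.
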